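# Fine-Grained Complexity of the Cow Path Problem and Its Indexable Relaxation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **One agent searches a fixed number $m$ of paths, each with at most $n$ possible goal locations, and minimizes its expected distance under a known prior. Dynamic programming over frontiers takes order $n^m$ steps. We ask how far this exponent can be lowered, both for a single goal and for the relaxation with independent goals that Temple and Frazzoli proved Whittle-indexable. For both problems we give an algorithm with exponent $m-1$, which falls to $m-2$ when $m\ge3$ and one path has polylogarithmically many locations. Under the Strong Exponential Time Hypothesis, we prove that no exponent below $m-2$ is possible for any $m\ge4$, even with one such path and numbers of polylogarithmic length. On those instances the exponent is therefore exactly $m-2$. In general a gap of one remains.**

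## I. Introduction

In the Cow Path Problem (CPP), an agent starts at the junction of $m$ paths and looks for a goal that it can detect only by reaching it. Given a prior on the goal location, the natural objective is expected distance. The state of the search is then the vector of *frontiers*, which records how far each path has been explored.

Temple and Frazzoli observe in [16] that planning over frontiers takes time exponential in $m$. They pass to a relaxed problem in which locations hold goals independently, prove that it is Whittle-indexable, and obtain a heuristic that examines one path at a time. They also point to empirical evidence that indexable problems are easier than general ones. This raises two questions. How many of the $m$ frontiers must an optimal planner handle jointly? Does the indexable relaxation reduce that number?

With finitely many locations, the CPP is the weighted minimum latency problem on a tree whose only branching point is the root. For two paths, a quadratic dynamic program appears in [1], and [5] gives a linear-time algorithm for minimum latency on a line. In [8], linear programming is used to treat a set of possible priors. The dynamic program extends to trees with $m$ leaves, with exponent $m$ (see [9]). On general trees, minimum latency is NP-hard [13] and has an approximation scheme [14]; see [15] for a recent scheme in the weighted Euclidean case. None of these results locates the best exponent for a given $m\ge3$.

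### A. Problem Statement

There is one agent, and $m$ is a constant. Each path has at most $n$ *locations*, and one path has at most $s\le n$. Location $w$ has a depth $z(w)>0$ and a weight $f(w)>0$, and the weights sum to one.

An *excursion* goes from the origin to a location and back, inspecting every location on the way. A *plan* is a sequence of excursions that inspects every location, with each excursion inspecting something new. Any other route can be shortened to a plan without changing the order of inspection.

Let the *survival* $S$ be the probability that no goal has yet been found.

- In the **CPP** there is one goal, located at $w$ with probability $f(w)$. Thus $S$ is the total weight of the uninspected locations.
- In the **relaxed CPP** each $w$ holds a goal independently with probability $f(w)$. Thus $S$ is the product of $1-f(w)$ over the inspected locations. An agent that finds nothing finishes at the origin.

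In both cases the expected distance of a plan $\pi$ is

$$c(\pi)=\int S\,d\ell, \tag{I.1}$$

where $\ell$ is distance along the route. We also use this formula for weights that do not sum to one.

An instance has *precision* $b$ if all depths and weights are multiples of $2^{-b}$ and are at most $2^b$. To *solve* it is to output a plan whose cost is within $2^{-b}$ of the minimum.

### B. Results

The following statements hold for both problems.

- For $m\ge3$, an instance can be solved in time $\min(n^{m-1},\,n^{m-2}s^2)\,b^{O(1)}$ (Theorem 2.3).
- Assume the Strong Exponential Time Hypothesis (SETH). For $m\ge4$ and $\varepsilon>0$, time $O(n^{m-2-\varepsilon})$ is impossible, even if $s\le\log^2n$ and $b\le\log^4n$ (Theorem 3.7).

The lower bound applies in particular to exact algorithms. It says nothing about constant-factor approximation.

## II. Planning with Fewer Frontiers

Let $u=(u_1,\dots,u_m)$ count the inspected locations on each path. Then $S(u)=\sum_i\sigma_i(u_i)$ in the CPP, where $\sigma_i$ is the uninspected weight on path $i$. In the relaxed CPP, $S(u)=\prod_i\sigma_i(u_i)$, where $\sigma_i$ is the product of $1-f$ over the inspected part of path $i$.

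### A. Forgetting a frontier

Fix a path $i$, and write $u[v]$ for $u$ with coordinate $i$ replaced by $v$. The quantity

$$E(v)=\sum_{w=1}^{v}z(w)\big(S(u[w-1])-S(u[w])\big)$$

does not depend on $u_i$. An excursion to $v>u_i$ contributes

$$2z(v)S(u[v])+E(v)-E(u_i) \tag{II.1}$$

to the cost. The old and new frontiers occur in separate terms, so only the constraint $v>u_i$ connects them. We enforce this constraint only coarsely.

Divide the locations of each path into $O(b)$ *classes* according to $\lfloor\log_2z\rfloor$, with $0$ in a lowest class of its own. Let $\bar u_i$ be the last member of the class of $u_i$. A *hub* consists of a path $i$, a class on that path, and the other $m-1$ coordinates.

Form a graph on the states and hubs with two kinds of edges.

- For each $i$, state $u$ has an edge of length $E(\bar u_i)-E(u_i)$ to its hub for path $i$.
- That hub has an edge of length $2z(v)S(u[v])+E(v)-E(\bar u_i)$ to $u[v]$, for each $v\ge1$ in the same or a later class.

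Two such edges in succession form a *step* on path $i$.

*Lemma 2.1:* All edge lengths are non-negative. Every plan gives a walk from the empty state to the full state whose length equals its cost. Every such walk gives a plan whose cost is at most the length of the walk.

*Proof:* Non-negativity is in doubt only for an edge of the second kind with $v<\bar u_i$. In that case $z(\bar u_i)\le2z(v)$, so $E(\bar u_i)-E(v)\le2z(v)S(u[v])$. The second claim follows from Equation II.1.

Given a walk, perform an excursion for each step with $v>u_i$, and ignore the other steps. By induction, the locations actually inspected always include those recorded by the walk. Hence each excursion costs at most the length of its step, and every location is eventually inspected. Finally, delete any excursion that inspects nothing new. ■

### B. Shortest paths

A *block* is a set of directed edges $U\times V$ with lengths of the form

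$$\gamma(u)+\alpha(v)+p(u)\cdot q(v),\qquad p(u),q(v)\in\mathbb R^2. \tag{II.2}$$

Its size is $|U|+|V|$. A single edge is a block. We use two published data structures.

- By [2], a set of at most $L$ points in $\mathbb R^3$ supports insertion, deletion, and minimization of a given linear function in amortized time $\log^{O(1)}L$.
- Suppose that two sets support insertion, deletion, and minimization of a function $g(u,v)$ in either argument with the other given, each in amortized time $\log^{O(1)}L$. By [4], the minimum of $g$ over their product can be maintained with a further factor $O(\log^2L)$.

Running Dijkstra's algorithm on such a structure is a known technique (see, *e.g.*, [3]).

*Lemma 2.2:* In a graph with non-negative lengths, given as a union of blocks of total size $L$, a shortest path can be found in $L\log^{O(1)}L$ operations.

*Proof:* Run Dijkstra's algorithm with distance labels $d$. In each block, maintain the minimum of $d(u)$ plus the edge length, over settled $u$ and unsettled $v$. With either endpoint given, this is linear minimization in $\mathbb R^3$, so both data structures apply. Keep the block minima in a heap. Each membership of a vertex in a block causes $O(1)$ updates. ■

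*Theorem 2.3:* For fixed $m\ge3$, the CPP and the relaxed CPP can be solved in time $\min(n^{m-1},\,n^{m-2}s^2)\,b^{O(1)}$.

*Proof:* If two consecutive excursions use the same path, deleting the first does not increase the cost. We may therefore require consecutive steps to use different paths.

For the first bound, eliminate all intermediate states and join the hubs directly. Group the edges from hubs for path $i$ to hubs for path $i'$ by the two classes and the other $m-2$ coordinates. Within a group, the source is determined by the frontier $u$ on $i'$ and the target by the frontier $v$ on $i$. All pairs occur.

In the CPP, the length of such an edge has the form $\gamma(u)+\alpha(v)+\sigma_{i'}(u)q_1(v)$. In the relaxed CPP, it has the form $\sigma_{i'}(u)q_1(v)+p_2(u)\sigma_i(v)$. All these functions are non-negative and are obtained from prefix tables. We thus have $O(b^2n^{m-2})$ blocks of size $O(n)$.

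For the second bound, let path $m$ have at most $s$ locations, and eliminate its hubs as well. An edge between the remaining hubs may now include one step on path $m$, from $w$ to $w'$. There are two cases.

*Case 1: $i\ne i'$.* Group the edges by $w$ and $w'$ too. The lengths keep the forms above, which gives $O(b^2n^{m-3}s^2)$ blocks of size $O(n)$.

*Case 2: $i=i'$.* There are $O(b^2n^{m-2}s^2)$ pairs of hubs, each joined by parallel edges indexed by the turning location $v$. Their lengths have the form $\alpha(v)+y\,q_1(v)$, where $y$ is the sum or product of $\sigma$ over the other $m-2$ paths. The functions $\alpha$ and $q_1$ depend only on $i$, the classes, $w$ and $w'$. Precompute these $O(b^2s^2)$ lower envelopes of lines, and find each shortest parallel edge by binary search.

In either construction, only $O(bs)$ further edges meet the empty or the full state. Lemmas 2.1 and 2.2 now give the bounds in arithmetic operations.

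Finally, $\log n=O(b)$, and a shortest path has fewer edges than the graph has vertices. It therefore suffices to use non-negative $O(b)$-bit approximations of the functions in Equation II.2 to obtain total error at most $2^{-b}$. ■

## III. The Lower Bound

Put $k=m-2\ge2$. Paths $1,\dots,k$ are *registers*, each of which stores a number in the exact position of its frontier. A new excursion on a register would erase that number. Path $0$, the *relay*, therefore reads the number just beforehand and passes it to the new frontier. The last path, the *checker*, is short and tests the numbers as they pass through the relay.

Carrying an assignment along parallel tracks is a familiar plan in lower bounds, as in [10]. The work here is to realize it using only depths and probabilities.

### A. Tests

Let $A_{t,j}\subseteq\{1,\dots,N\}$ for $t\le D$ and $j\le k$. A tuple $a\in\{1,\dots,N\}^k$ *passes test $t$* if $a_j\in A_{t,j}$ for every $j$. Let $\nu(a)$ be the number of tests it passes.

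By the sparsification lemma [7], SETH [6] has the following consequence. For every $\delta>0$ there is a constant $C$ such that satisfiability of CNF formulas with $v$ variables and at most $Cv$ clauses cannot be decided in time $O(2^{(1-\delta)v})$. The next lemma is the standard splitting argument of [17], [11].

*Lemma 3.1:* Assume SETH. For every $\varepsilon>0$ there is a constant $C$ such that no algorithm finds a maximizer of $\nu$ in time $O(N^{k-\varepsilon})$ on all inputs with $D\le C\log N$.

*Proof:* Split the variables into $k$ parts, and let $a_j$ range over the $N=2^{\lceil v/k\rceil}$ assignments of part $j$. For each clause and each $j$, create the test "part $j$ is the first part that satisfies this clause." A tuple passes one of these $k$ tests if it satisfies the clause, and none otherwise. The formula is satisfiable exactly when the maximum of $\nu$ equals the number of clauses. ■

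Set $R=(2k+1)D$ and $H=2R+k+1$. Let $M$ be the least power of two that exceeds both $N+H$ and a sufficiently large absolute constant. Define

$$\mu=M^{-5},\qquad Q=\mu^{-4R},\qquad \tau=Q^{-C_0H},\qquad \kappa=\tau\mu/Q.$$

In the estimates below, $O(\cdot)$ hides absolute constants, and $O^*(\cdot)$ hides factors $Q^{O(H)}$ that do not depend on $\tau$. We choose the integer constant $C_0$ so large that every $O^*(\tau)$ that occurs is less than $\mu/(MQ)$.

### B. The skeleton

There are $R$ *rounds*, with $2k+1$ for each test. Round $i=(2k+1)(t-1)+r$ has *position* $r\in\{1,\dots,2k+1\}$ in test $t$. It belongs to register $j(i)=\max(1,\lfloor r/2\rfloor)$.

There are $H$ *levels*. For $i\le R$, level $2i-1$ lies on the relay and level $2i$ lies on register $j(i)$. For $0\le j\le k$, level $2R+1+j$ lies on path $j$. Consecutive levels always lie on different paths.

Level $h$ has one *main location*, at depth $Q^h$. Its weight is $\mu$ for $h<H$, and $1-(H-1)\mu$ for $h=H$. These locations form the *skeleton*. Until level $H$ is inspected, survival in the skeleton is at least $1-M\mu$.

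Let $c_0$ be the cost of the *regular* plan, whose $h$th excursion ends at level $h$.

*Lemma 3.2:* Suppose that a sequence of excursions inspects the whole skeleton and does not begin with the regular plan. Then it costs at least $c_0+1$.

*Proof:* Let the first deviation be excursion $h$, ending at level $h'$.

If $h'<h$, this excursion inspects nothing new, and deleting it saves more than $1$.

If $h'>h$, then level $h'-1$ is uninspected and lies on another path. Insert an excursion to it immediately beforehand, at a cost of at most $2Q^{h'-1}$. Survival falls by at least $\mu/2$ throughout the outward trip to level $h'$, and it is no higher than before at any later point. The net saving is at least $\mu Q^{h'}/2-2Q^{h'-1}>1$.

Every such sequence therefore costs at least $1$ more than the optimum. It follows that the regular plan is optimal. ■

Define the *clock* along a route to be the distance travelled in the CPP, and the integral of survival so far in the relaxed CPP. In the regular plan, let $S_h$ and $T_h$ be the survival and the clock after $h$ excursions. For $1\le h<H$,

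$$S_h=1-O(M\mu),\qquad S_{h-1}-S_h=\mu(1+O(M\mu)),\qquad T_h=2Q^h(1+O(M\mu)). \tag{III.1}$$

For $h\le2R$, let $h^+$ be the next level on the same path. Let $I_h$ be the interval of clock values from the turn at level $h$ until excursion $h^+$ passes that point on its way out. Since $h^+\ge h+2$, its length is

$$L_h=2Q^{h^+-1}(1+O(M\mu)). \tag{III.2}$$

### C. Copying

Suppose that round $i$ has position $2j+1$ in test $t$, where $j\ge1$. Put $g_i(x)=-1$ for $x\in A_{t,j}$, and $g_i(x)=k$ for the other $x\in\{1,\dots,N\}$. In all other rounds put $g_i=0$. Define

$$P_i(0)=0,\qquad P_i(x)=(k+2)x+g_i(x)\quad(1\le x\le N).$$

Each $P_i$ has increments at least $1$ and is bounded by $M^2$. For $h\le 2R$ and $0\le x\le N$, set

$$\rho_h(x)=\begin{cases}P_i(x),&h=2i-1,\\ x/L_h,&h\text{ even},\end{cases}\qquad\qquad \zeta_h(x)=\frac{L_h\,\rho_h(x)}{2S_h}.$$

Just beyond the main location $(h,0)$, add locations $(h,x)$ for $x=1,\dots,N$, with

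$$\text{depth }\ Q^h+\tau\zeta_h(x)+\tau^2\xi_h(x),\qquad \text{weight }\ \tau\big(\rho_h(x)-\rho_h(x-1)\big).$$

The corrections $\xi_h=O^*(1)$, with $\xi_h(0)=0$, are chosen below. The increments of $\zeta_h$ are at least $1/2$, so the depths increase with $x$.

A plan for these $k+1$ paths is again called *regular* if its $h$th excursion ends at level $h$. Such a plan is specified by its turning locations $(h,x_h)$ for $h\le2R$. Write $c(x)$ for its cost.

*Lemma 3.3:* There are a constant $C_1$ and explicitly computable functions $U_h=O^*(1)$, the latter independent of $\tau$ and $\xi$, such that

$$c(x)=C_1+\tau^2\Big[\sum_h\big(U_h(x_h)+2S_h\xi_h(x_h)\big)-\sum_{h<h'<h^+}J_{hh'}\,\rho_h(x_h)\rho_{h'}(x_{h'})\Big]+O^*(\tau^3).$$

Here $h,h'\le2R$. In the CPP, $J_{hh'}=L_{h'}/S_{h'}$. In the relaxed CPP, $J_{hh'}=L_{h'}-|I_h\cap I_{h'}|$.

*Proof:* Let $Z_h=\tau\zeta_h(x_h)+\tau^2\xi_h(x_h)$, with $Z_h=0$ for $h>2R$. Follow the actual route, but compute survival and the clock from the main locations alone. The integral of this survival is

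$$c^\circ=c_0+2\sum_hS_hZ_h.$$

Put $\omega_h=1$ in the CPP and $\omega_h=S_h$ in the relaxed CPP. An added location $w=(h,y)$ is inspected at clock value

$$T(w)=\begin{cases}\min I_h+2\sum_{h'<h}\omega_{h'}Z_{h'}+\omega_h\,(z(w)-Q^h),&y\le x_h,\\[2pt] \max I_h+2\sum_{h'<h^+}\omega_{h'}Z_{h'}+\omega_{h^+-1}\,(z(w)-Q^h),&y>x_h.\end{cases}$$

In the CPP, $c(x)=c^\circ+\sum_wf(w)T(w)$, where the sum is over added locations. In the relaxed CPP, expanding the product that defines survival gives

$$c(x)=c^\circ-\sum_wf(w)\big(c^\circ-T(w)\big)+\sum_{\{w,w'\}}f(w)f(w')\big(c^\circ-\max(T(w),T(w'))\big)+O^*(\tau^3).$$

In both problems, the non-constant part of the coefficient of $\tau$ is $\sum_h\big(2S_h\zeta_h(x_h)-L_h\rho_h(x_h)\big)$. This vanishes by the definition of $\zeta_h$.

At order $\tau^2$, two different variables interact in only two ways.

1. The sum $\sum f(w)T(w)$ contributes $-2\omega_{h'}\rho_h(x_h)\zeta_{h'}(x_{h'})$ whenever $h<h'<h^+$.
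2. In the relaxed CPP, the sum over pairs contributes $|I_h\cap I_{h'}|\,\rho_h(x_h)\rho_{h'}(x_{h'})$. This is because the mixed difference of $-\max$ over the endpoints of two intervals is the length of their intersection. That length is zero if $h'\ge h^+$.

Together these give the stated $J_{hh'}$.

Every other term of order $\tau^2$ involves at most one variable. Apart from $2S_h\xi_h(x_h)$, the terms involving $x_h$ form a linear combination of

$$\rho_h(x_h),\qquad \rho_h(x_h)^2,\qquad \sum_{y=1}^{x_h}\big(\rho_h(y)-\rho_h(y-1)\big)^2.$$

Its coefficients are read from the formulas above, and depend only on the skeleton and the totals $\rho_{h'}(N)$. This combination is $U_h$. ■

Call a pair of levels a *link* if it has one of two forms:

- $(2i-1,2i)$, through which the relay writes to a register;
- $(h,h^+-1)$ with $h$ even and $h^+\le2R$, through which the relay reads a register.

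For each register, the links join the levels of all its rounds into one chain. Call $x$ *consistent* if there is a tuple $a\in\{1,\dots,N\}^k$ such that $x_{2i-1}=x_{2i}=a_{j(i)}$ for every round $i$. Let $B_0$ be the set of rounds with positions $1,2,4,\dots,2k$.

*Lemma 3.4:* The corrections $\xi_h$ can be chosen so that

$$c(x)=C_2+\tau^2\Big[\Psi(x)-\mu(k+2)\sum_{i\in B_0}x_{2i-1}+O(\mu/M)\Big].$$

Here $C_2$ does not depend on $x$. Moreover, $\Psi(x)=0$ if $x$ is consistent, and $\Psi(x)\ge1/4$ otherwise.

*Proof:* We first bound the interactions that are not links. We always have $0\le J_{hh'}\le2L_{h'}$. If $h$ is odd, its only pair is $(h,h+1)$, which is a link. So let $h$ be even.

- If $h'$ is even, the interaction is at most $2N^2/L_h=O(M^2/Q)$.
- If $h'$ is odd and the pair is not a link, then $h'\le h^+-3$. Equation III.2 gives $L_{h'}/L_h=O(1/Q)$, so the interaction is $O(M^3/Q)$.

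The total of these interactions is $O(M^5/Q)=O(\mu/M)$.

For a link $(h,h')$, we have $|I_h\cap I_{h'}|\le2Q^{h'}$ and $L_{h'}\ge Q^{h'+1}$. Hence $J=J_{hh'}\ge L_{h'}/2$. For a reading link we also have $L_{h'}\ge L_h$. In both cases, $J$ times any increment of $\rho_h$ times any increment of $\rho_{h'}$ is at least $1/2$.

We now use the usual potentials for a product of increasing functions (see, *e.g.*, [12]):

$$\phi(x)=J\sum_{y=1}^{x}\big(\rho_h(y)-\rho_h(y-1)\big)\frac{\rho_{h'}(y)+\rho_{h'}(y-1)}2,\qquad \psi(x)=J\rho_h(x)\rho_{h'}(x)-\phi(x).$$

Let $\Delta(x,x')=\phi(x)+\psi(x')-J\rho_h(x)\rho_{h'}(x')$. Direct substitution gives

$$\Delta(x,x')=J\sum_{y=\min(x,x')+1}^{\max(x,x')}\big(\rho_h(y)-\rho_h(y-1)\big)\left|\frac{\rho_{h'}(y)+\rho_{h'}(y-1)}2-\rho_{h'}(x')\right|.$$

This is zero for $x=x'$, and at least $1/4$ otherwise.

For each link $(h,h')$, assign $\phi$ to level $h$ and $\psi$ to level $h'$. Let $W_h(x)$ be the sum of the potentials assigned to level $h$, plus $1$ if $x=0$. If $h=2i-1$ with $i\in B_0$, also subtract $\mu(k+2)x$. Choose

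$$\xi_h(x)=\frac{W_h(x)-U_h(x)-W_h(0)+U_h(0)}{2S_h}.$$

The claim follows from Lemma 3.3, with $\Psi$ equal to the sum of $\Delta$ over all links plus the number of zero coordinates of $x$. ■

### D. The checker

The checker has one location for each round. Location $i$ has depth $\kappa d_i/2$, where $d_i$ is chosen below. Put $p_i=1/T_{2i-1}$. The weight of location $i$ is $\kappa p_i$ in the CPP, and $\kappa p_i/(1-\kappa\sum_{i'<i}p_{i'})$ in the relaxed CPP. In either problem, inspecting it lowers the checker's function $\sigma$ by exactly $\kappa p_i$.

The excursions on the checker partition $\{1,\dots,R\}$ into intervals, which we call *groups*. The first member of a group is its *leader*. If the other paths follow a regular plan, each group is inspected in some *slot* $h\in\{0,\dots,H\}$, meaning after exactly $h$ of their excursions. We call this data a *schedule*, and define

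$$\Phi=\sum_{\text{groups }[i,i']\text{, in slot }h}\big(d_{i'}S_h+(p_i+\dots+p_{i'})T_h\big). \tag{III.3}$$

A schedule is *good* if each group with leader $i$ is in slot $2i-1$, and the positions of each test $t$ are grouped in one of two ways:

- *phase* $\beta_t=0$: $\{1\},\{2,3\},\dots,\{2k,2k+1\}$, with leaders $1,2,4,\dots,2k$;
- *phase* $\beta_t=1$: $\{1,2\},\dots,\{2k-1,2k\},\{2k+1\}$, with leaders $1,3,\dots,2k+1$.

*Lemma 3.5:* There are $d_1<\dots<d_R\le\sqrt Q$ for which all $2^D$ good schedules have the same value $\Phi^*$, and every other schedule has $\Phi\ge\Phi^*+1$.

*Proof:* We take $d_1=\mu^{-2}$ and keep every ratio $d_i/d_{i-1}$ between $1/(10\mu)$ and $\mu^{-2}$. Then $d_R\le\mu^{-2R}=\sqrt Q$.

In slot $2i-1$, the group $[i,i']$ contributes

$$\Gamma(i,i')=d_{i'}S_{2i-1}+(p_i+\dots+p_{i'})T_{2i-1},$$

and the second term lies in $[1,2]$. In a later slot the group contributes at least $p_iT_{2i}\ge Q/2$. In an earlier slot the first term grows by at least $d_1\mu/2$, while the second falls by at most $2$. Either change loses at least $1$. It remains to compare partitions in which every group has its intended slot.

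Let $V(0)=0$ and

$$V(i)=\min_{1\le e\le i}\big(V(i-e)+\Gamma(i-e+1,i)\big).$$

Then $V(i)=d_i(1+O(M\mu))$. The last group gives the lower bound, and the partition into singletons gives the upper bound.

For $i\ge2$, subtract $d_iS_{2i-1}$ from each candidate in the minimum. By Equation III.1, what remains is

$$\begin{aligned}e=1:&\quad d_{i-1}(1+O(M\mu)),\\ e=2:&\quad 2\mu d_i(1+O(M\mu))+O(\mu d_{i-1}),\\ e\ge3:&\quad\text{at least }4\mu d_i(1-O(M\mu)).\end{aligned}$$

Choose the $d_i$ in order, according to the position $r$ of round $i$.

*Case 1: $r=1$.* Take $d_i=\mu^{-2}d_{i-1}$. Then $e=1$ is the unique minimizer.

*Case 2: $2\le r\le2k$.* Take $d_i=d_{i-1}/(10\mu)$. Then $e=2$ is the unique minimizer.

*Case 3: $r=2k+1$.* Let $d_i$ solve the linear equation that makes the candidates $e=1$ and $e=2$ equal. Then $d_i=d_{i-1}(1+O(M\mu))/(2\mu)$, and these two candidates are the only minimizers.

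In every case, any other candidate loses at least $d_{i-1}/10\ge1$. The value of a partition exceeds $V(R)$ by the sum of the losses of its groups. Reading backwards from $R$, the partitions with no loss are exactly the good ones. ■

### E. The complete instance

*Lemma 3.6:* Suppose that a plan for all $m$ paths costs at most $\tau^2\mu$ more than the optimum. Then it is regular on paths $0,\dots,k$, its schedule is good, and its vector $x$ is consistent with a tuple that maximizes $\nu$.

*Proof:* Delete the checker and the added locations, and move each turning point to the main location of its level. This changes the cost of any plan by $O^*(\tau)$. By Lemma 3.2, the plan must therefore be regular on paths $0,\dots,k$.

Let $\hat S_h$ and $\hat T_h$ be the survival and the clock in slot $h$ of the regular plan $x$, computed with the added locations but without the checker. Let $\hat\Phi$ be Equation III.3 with these values in place of $S_h$ and $T_h$. Put $\chi=1$ in the CPP and $\chi=1-\kappa\sum p_i$ in the relaxed CPP.

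Split the integral in Equation I.1. Away from the checker, it equals $\chi c(x)$ plus, for each checker location $i$, the product of $\kappa p_i$ and the clock at its slot. A checker excursion to $i'$ in slot $h$ contributes $\kappa d_{i'}(\hat S_h+O(\kappa))$. Hence

$$c(\pi)=\chi c(x)+\kappa\hat\Phi+O(\kappa^2M\sqrt Q). \tag{III.4}$$

We have $\hat\Phi=\Phi+O^*(\tau)$ and $c(x)=C_2+O^*(\tau^2)$. By Lemma 3.5, a schedule that is not good loses at least $\kappa-O^*(\tau^2)>\tau^2\mu$. So the schedule is good.

We now estimate $\hat\Phi$ more closely. The added locations have total weight at most $\tau M^3$, so $\hat S_h=S_h+O(\tau M^3)$. Excursion $2i-1$ is lengthened by $2\tau\zeta_{2i-1}(x_{2i-1})+O^*(\tau^2)$. Earlier excursions and the added weights change the clock in slot $2i-1$ by only $O(\tau M^3Q^{2i-1})$. Equation III.2 therefore gives

$$\hat T_{2i-1}=T_{2i-1}+2\tau Q^{2i}\big(P_i(x_{2i-1})+O(M^3\mu)\big).$$

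A group $[i,i']$ has $p_i+\dots+p_{i'}=(1+O(M\mu))/(2Q^{2i-1})$ and $d_{i'}\le\mu Q$. Summing over at most $M$ groups,

$$\hat\Phi=\Phi^*+\tau Q\Big(\sum_{\text{leaders }i}P_i(x_{2i-1})+O(1/M)\Big).$$

Substitute this and Lemma 3.4 into Equation III.4. Since $\chi=1-O(\tau)$, there is a constant $C_3$ such that

$$c(\pi)=C_3+\tau^2\Big[\Psi(x)+\mu\Big(\sum_{\text{leaders }i}P_i(x_{2i-1})-(k+2)\sum_{i\in B_0}x_{2i-1}\Big)+O(\mu/M)\Big]. \tag{III.5}$$

The middle term in the brackets is $O(\mu M^3)=O(M^{-2})$. It cannot offset $\Psi\ge1/4$, so $x$ is consistent with some tuple $a$.

For consistent $x$, the multiples of $k+2$ cancel, because positions $2j$ and $2j+1$ belong to the same register. The middle term becomes

$$\mu\sum_t\beta_tG_t(a),\qquad G_t(a)=\sum_{\text{rounds }i\text{ of test }t}g_i(a_{j(i)}).$$

If $a$ passes test $t$, then $G_t(a)=-k$. Otherwise $G_t(a)\ge k-(k-1)=1$. The minimum over the phases is thus $-\mu k\,\nu(a)$.

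Every tuple and every choice of phases is realized by a plan. A tuple that does not maximize $\nu$ therefore loses at least $\tau^2\mu(k-O(1/M))>\tau^2\mu$. ■

*Theorem 3.7:* Assume SETH, and fix $m\ge4$ and $\varepsilon>0$. Neither the CPP nor the relaxed CPP on $m$ paths can be solved in time $O(n^{m-2-\varepsilon})$, even on instances with $s\le\log^2n$ and $b\le\log^4n$.

*Proof:* We first normalize the weights, whose sum is $1+\lambda$ with $\lambda=O^*(\tau)$.

In the CPP, divide all weights by $1+\lambda$. This scales all costs equally.

In the relaxed CPP, lower the weight at level $H$ by $\lambda$. The cost of every plan rises by at least $\lambda Q^H\prod(1-f(w))$, where the product is over all other locations. Equality holds when level $H$ is inspected last, as it is in every optimal plan by Lemma 3.6.

In both problems, any plan that violates the conclusion of Lemma 3.6 remains more than $\tau^2\mu/2$ from optimal.

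Now choose $b$ with $2^{-b}=\tau^4$. Round all data to multiples of $2^{-b}$, and adjust the weight at level $H$ to keep the total equal to one. Weights remain positive, depths remain ordered, and each cost changes by $O^*(\tau^4)$. Solving the rounded instance therefore reveals a maximizer of $\nu$.

For $D=O(\log N)$, the instance has

$$n=\Theta(NR)=O(N\log N),\qquad s=R=O(\log N),\qquad b=O(H\log Q)=O(\log^3N).$$

These satisfy the stated restrictions for large $N$.

The skeleton quantities and the $d_i$ are rationals of polylogarithmic length. The functions $U_h$ and $W_h$ are computed by prefix sums of integers, with coefficients of polylogarithmic length. The construction thus takes time $N\log^{O(1)}N$.

We may assume $\varepsilon<1$. An algorithm with running time $O(n^{k-\varepsilon})$ would then maximize $\nu$ in time $O(N^{k-\varepsilon/2})$, contrary to Lemma 3.1. ■

*Corollary 3.8:* Assume SETH and fix $m\ge4$. For either problem, consider the infimum of the exponents $\alpha$ for which time $n^\alpha b^{O(1)}$ suffices. It equals $m-2$ on instances with $s\le\log^2n$, and it lies in $[m-2,\,m-1]$ on all instances.

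## IV. Example

Consider four paths, so that $k=2$. Each test takes five rounds, which copy registers $1,1,1,2,2$. The checker groups its five locations either as $\{1\},\{2,3\},\{4,5\}$ or as $\{1,2\},\{3,4\},\{5\}$.

Under either grouping, the checker's cost is an increasing function of each stored number. The *difference* between the two costs need not be monotone. Up to the error in Equation III.5, it is $-2$, $1$ or $4$ times $\tau^2\mu$, according to whether two, one or none of the numbers lie in their test sets. This is how a path with $O(\log n)$ locations can test membership in arbitrary sets.

The case of four paths marks a threshold. Suppose that one path and the precision are both of polylogarithmic size. With three paths, Theorem 2.3 gives near-linear time. With four, it gives near-quadratic time, and Theorem 3.7 shows that under SETH the exponent $2$ cannot be lowered.

## V. Conclusion

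For one agent and finitely many locations, the exponent $m$ of the frontier dynamic program can always be reduced by one. It can be reduced by two when one path is short. Under SETH, it cannot be reduced by more than two for any $m\ge4$.

The same bounds hold for the indexable relaxation. The Whittle indices of [16] can be tabulated with $O(n^2)$ arithmetic operations per path, yet under SETH an optimal plan for the very problem that defines them needs exponent at least $m-2$.

We have not determined where the exponent lies in $[m-2,\,m-1]$ when all paths are long. The exponent for several agents, and for data with only $O(\log n)$ bits, is also left open here.
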